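# The Exponent of the Three-Block Linear Programming Bound for Low-Rate MDS Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-block linear program (LP) of Kang and Xiong for $q$-ary codes with all-symbol $(r,\delta)$-locality, with $q,r,\delta$ fixed and relative distance $0<\Delta<1-1/q$. For all such parameters we construct feasible points exponentially larger than the Gilbert–Varshamov bound for subcodes of a direct sum of linear local codes. These points stay feasible when the views and local codes are prescribed and $o(n)$ views are retained jointly. If a linear $[r+\delta-1,r,\delta]$ MDS code exists and $\Delta$ satisfies two explicit conditions, we prove a matching upper bound and obtain the exponent of the LP in closed form. For $r=1$ the conditions hold at every $\Delta$, provided that $q=2$ or $\delta$ is even. For $r\le\delta-2$ they hold at any fixed $\Delta$ over every sufficiently large field. For $(r,\delta)=(1,2)$ the exponent is exactly half the first MRRW bound, over every field. For all fixed $r,\delta,\Delta$ and all large $q$, the LP exceeds the Singleton-type bound exponentially, and we find the limit of this gap as $q\to\infty$.

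**Index Terms.** Locally recoverable codes, linear programming bounds, asymptotic rate, Krawtchouk polynomials, MDS codes.

## I. Introduction

In a code with all-symbol $(r,\delta)$-locality, each coordinate belongs to a recovery view of at most $t=r+\delta-1$ coordinates on which the code has distance at least $\delta$ [1], [2]. Kang and Xiong [3] adapted Delsarte's method [4] to these codes. Their LP splits the distance between two codewords into its parts on the helpers, on the recovered coordinate, and outside the view. Its optimum $U_{\rm 3blk}$ is sharp for several short codes, and it refines the programs of [5], [6]. They propose prescribed geometry and additional views as ways to strengthen it.

We ask what the program, and refinements of this kind, can prove about long codes. Let $E^-(\Delta)$ and $E^+(\Delta)$ be the lower and upper limits of
$$\frac1n\ln U_{\rm 3blk}(q,n,\lceil\Delta n\rceil,r,\delta).$$
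Put $Q=q-1$ and $x=\Delta/(Q(1-\Delta))$. Given a linear local code with weight enumerator $W$, let $z_0\in(0,1)$ solve $zW'(z)=t\Delta W(z)$. Our answers involve two quantities:
$$R_{\rm GV}=\frac1t\ln\frac{W(1)}{W(z_0)}+\Delta\ln z_0,\qquad
J(z)=\frac{Q(1-\Delta)}q\int_z^1\Bigl(1-\frac{x}{\zeta^2}\Bigr)\ln\frac{\zeta+Qx}{\zeta-x}\,d\zeta .$$
The first is the Gilbert–Varshamov rate inside a direct sum of copies of the local code (see [7, Theorem 4] for the MDS case).

We prove the following.

1. For every choice of parameters, $E^-\ge R_{\rm GV}+J(z_1)>R_{\rm GV}$ for an explicit $z_1\ge z_0$. The same bound holds for a stronger LP that knows the views and the local codes and retains complete difference patterns on any $o(n)$ coordinates.

2. If the local code is MDS and conditions (A) and (B) of Section II hold, then
$$E^-=E^+=R_{\rm GV}+J(z_0).$$
The stronger LP then has the same exponent. The conditions cover every $\Delta$ when $r=1$ and either $q=2$ or $\delta$ is even. They also cover any fixed $\Delta$ when $r\le\delta-2$ and $q$ is large enough.

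3. For $(r,\delta)=(1,2)$ the exponent is half the first MRRW bound [8]. For $r=1$ and $\delta\ge3$, the LP is exponentially larger than every code whenever (B) holds. For any fixed $r,\delta,\Delta$, both $E^-$ and $E^+$ exceed the Singleton-type exponent by $(1-1/t)H(\Delta)+o(1)$ as $q\to\infty$, where $H$ is the binary entropy function in nats.

The closest earlier results concern codes without locality. Samorodnitsky [9] showed that the binary Delsarte exponent is at least the mean of the Gilbert–Varshamov and first MRRW bounds, and Salmon [10] recently determined that exponent. These lower bounds do not pass to the three-block LP, which has more constraints. The results of [3], and of its extension to availability [11], concern finite lengths. Our feasible points borrow from [9] the idea of truncating an ambient weight distribution. The upper bound combines a local optimization, in the spirit of the occupancy method [12], with a nonnegative majorant for Krawtchouk polynomials.

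Readers who want only the formula may go from Section II to Theorem V.1. Section III constructs the feasible points, Section IV proves the upper bound, and Section V evaluates the exponent and compares it with bounds on codes.

## II. The LP and local saddle points

Logarithms are natural, and implied constants may depend on all fixed parameters. Put $v(\sigma)=H(\sigma)+\sigma\ln Q$, and let $D(\sigma\|\beta)$ be the binary relative entropy. The Krawtchouk polynomials are given by
$$\sum_sK_s(\ell;n)\theta^s=(1+Q\theta)^{n-\ell}(1-\theta)^\ell .$$
When the length is understood, write $V_s=\binom nsQ^s$ and $k_s=K_s/V_s$. Then $k_s(\ell)=k_\ell(s)$. For a function $f$ on $\mathbb F_q^n$, put $\hat f(\alpha)=\sum_uf(u)\chi(\alpha\cdot u)$, where $\chi$ is a nontrivial additive character.

**Definition II.1 (three-block LP [3]).** Let $n\ge t$. The variables are $A_\ell\ge0$ and $Y_{t',a,c,b}\ge0$, where $0\le\ell\le n$, $\delta\le t'\le t$, $0\le a<t'$, $0\le c\le n-t'$ and $b\in\{0,1\}$. The LP maximizes $M=\sum_\ell A_\ell$ subject to the following constraints.

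- *Distance:* $A_0=1$, and $A_\ell=0$ for $1\le\ell<d$.
- *Centering:* $\sum Y_{t',a,c,b}=A_\ell$ and $\sum bY_{t',a,c,b}=\frac\ell nA_\ell$, both sums taken over the indices with $a+c+b=\ell$.
- *Locality:* $Y_{t',a,c,b}=0$ for $1\le a+b<\delta$, and $q^{\delta-1}\sum_{a,c,b}Y_{t',a,c,b}\le q^{t'}\sum_cY_{t',0,c,0}$.
- *Positivity:* for $0\le p<t'$, $0\le s\le n-t'$ and $e\in\{0,1\}$,
$$F_{t',p,s,e}:=\sum_{a,c,b}Y_{t',a,c,b}K_p(a;t'-1)K_s(c;n-t')K_e(b;1)\ge0 .$$

Put $B_w=\sum_\ell A_\ell K_w(\ell;n)$, so that $B_0=M$. By [3, Theorem IV.1 and Proposition IV.2], every feasible point satisfies
$$\sum_{t'}\sum_{p+s+e=w}F_{t',p,s,e}=B_w,\qquad \sum_{t'}\sum_{p+s+e=w}eF_{t',p,s,e}=\frac wnB_w.\tag{1}$$

A *local code* is a linear code $L_0\subseteq\mathbb F_q^t$ of distance at least $\delta$ with no identically zero coordinate. It is *even* if all its weights are even. We call it *MDS* if it has parameters $[t,r,\delta]$. Let $W$ and $W^\perp$ be the weight enumerators of $L_0$ and its dual. The functions
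$$\lambda(z)=\frac{zW'(z)}{tW(z)},\qquad \mu(\theta)=\frac{\theta (W^\perp)'(\theta)}{tW^\perp(\theta)}$$
are increasing bijections from $[0,1]$ to $[0,Q/q]$, and $\lambda(z_0)=\Delta$. Define
$$\varphi(\sigma)=\inf_{\theta>0}\Bigl(\frac1t\ln W^\perp(\theta)-\sigma\ln\theta\Bigr)\qquad(0\le\sigma\le Q/q).$$
This function is continuous, vanishes at $0$, and is smooth for $\sigma>0$, with $\varphi'(\mu(\theta))=-\ln\theta$.

Write
$$z^*=\frac{1-z}{1+Qz},\qquad\beta(z)=\frac{Q(1-z)}q .$$
The map $z\mapsto z^*$ is a decreasing involution of $(-1/Q,\infty)$, and
$$(1-\beta(z))(1+Qu)+\beta(z)(1-u)=1+Qzu.\tag{2}$$

**Lemma II.2 (dual saddle point).** Let $G$ be a real polynomial of degree at most $t$ with $G(1)>0$, and put $G^\perp(\theta)=(1+Q\theta)^tG(\theta^*)/G(1)$. Let $z\in(-1/Q,1)$ satisfy $G(z)>0$. For every $\sigma\in[0,1]$,
$$\frac1t\ln G^\perp(z^*)-\sigma\ln z^*-v(\sigma)=\frac1t\ln\frac{G(z)}{G(1)}+D(\sigma\|\beta(z)).\tag{3}$$
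Suppose also that $z\neq0$ and $\lambda:=zG'(z)/(tG(z))<1$, and put $y=\lambda/(Q(1-\lambda)z)$. Then the value $\sigma$ of $\theta(G^\perp)'(\theta)/(tG^\perp(\theta))$ at $\theta=z^*$ satisfies
$$\sigma=\beta(z)(1-\lambda)(1-y),\qquad1-\sigma=(1-\beta(z))(1-\lambda)(1+Qy).\tag{4}$$
In particular, $\sigma/(1-\sigma)=Qz^*y^*$ if $\sigma\ne1$.

*Proof.* At $\theta=z^*$, with $\beta=\beta(z)$, we have $1+Q\theta=1/(1-\beta)$ and $Q\theta=\beta/(1-\beta)$. This gives (3). Logarithmic differentiation gives
$$\sigma=(1-\lambda)\frac{Q\theta}{1+Q\theta}-\lambda\frac\theta{1-\theta}=(1-\lambda)\beta-\frac{\lambda\beta}{Qz},$$
which is the first formula in (4). The second follows from (2), because $1+Qzy=1/(1-\lambda)$. ∎

For the fixed distance $\Delta$, put
$$\sigma(z)=\beta(z)(1-\Delta)(1-x/z),\qquad \kappa(z)=D(\sigma(z)\|\beta(z)),\qquad\sigma_0=\sigma(z_0).$$
Lemma II.2 and the MacWilliams identity give $\sigma_0=\mu(z_0^*)>0$. Hence $z_0>x$.

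**Lemma II.3 (integral form).** For $x<z\le1$ we have $\kappa(z)=-\Delta\ln z-J(z)$. Consequently,
$$v(\sigma_0)-\varphi(\sigma_0)=\frac1t\ln\frac{W(1)}{W(z_0)}-\kappa(z_0)=R_{\rm GV}+J(z_0).\tag{5}$$

*Proof.* With $y=x/z$, $\lambda=\Delta$ and $\sigma=\sigma(z)$, both formulas in (4) hold, by (2). Therefore
$$\kappa(z)=\ln(1-\Delta)+(1-\sigma)\ln(1+Qy)+\sigma\ln(1-y).\tag{6}$$
By (4), the partial derivative of the right side in $y$ is $\Delta/y$. Also $\sigma'(z)=-\frac Qq(1-\Delta)(1-x/z^2)$. Thus
$$\kappa'(z)=-\Delta/z+\sigma'(z)\ln y^*=-\Delta/z-J'(z),$$
and $\kappa(1)=0$. The first equality in (5) is (3). ∎

The two conditions mentioned in the introduction are:

- **(A)** $\varphi(\sigma_0)\ge\frac12v(\sigma_0)$.
- **(B)** $q=2$, or $L_0$ is even, or $\Delta\ge\lambda(1/Q)$.

Informally, (A) says that the dual of a long direct sum of local codes contains at least the square root of the number of all words of relative weight $\sigma_0$.

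## III. Feasible points for many views

Let $L_n$ be the direct sum of $\lfloor n/t\rfloor$ copies of $L_0$, with its last coordinate repeated until the length is $n$. Each coordinate $i$ has a view $T_i$ of length $t$ on which $L_n$ projects to $L_0$.

**Definition III.1 ($k$-coordinate LP).** Let $U_k(n,d)$ be the maximum of $\sum_uf(u)$ over the functions $f\ge0$ supported on $L_n$ with the following properties. First, $f(0)=1$, $f(-u)=f(u)$, and $f(u)=0$ for $1\le\operatorname{wt}(u)<d$. Second,
$$\sum_{\alpha:\ \alpha|_I=a,\ \operatorname{wt}(\alpha|_{I^c})=s}\hat f(\alpha)\ge0\tag{7}$$
for every $I\subseteq[n]$ with $|I|\le k$, every $a\in\mathbb F_q^I$, and every $s$.

The normalized difference distribution of any subcode of $L_n$ with distance at least $d$ is feasible. The program retains the full joint pattern on any $\lfloor k/t\rfloor$ views, together with the weight outside them.

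**Proposition III.2 (projection).** If $k\ge t$, then $U_k(n,d)\le U_{\rm 3blk}(q,n,d,r,\delta)$.

*Proof.* Let $A_\ell$ be the $f$-mass of the words of weight $\ell$. Let $Y_{t,a,c,b}$ be the average over $i$ of the $f$-mass of the words with weights $a,c,b$ on $T_i\setminus\{i\}$, $T_i^c$, $\{i\}$. Set the variables with $t'<t$ to zero.

The distance constraints, the centering constraints and the local zeros are immediate. Each $nF_{t,p,s,e}$ is a sum of left sides of (7) with $I=T_i$.

It remains to check the locality inequality. Let $f_i$ be the marginal of $f$ on $T_i$. The case $s=0$ of (7) gives $\hat f_i\ge0$, and $\hat f_i=\sum f$ on $L_0^\perp$. Since $|L_0^\perp|\ge q^{\delta-1}$, Fourier inversion gives $q^tf_i(0)\ge q^{\delta-1}\sum f$. Average this over $i$. ∎

We shall delete the words of small weight from a function with positive Fourier transform. The next lemma bounds the resulting change in the transform.

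Fix $z\in(z_0,1)$ with $z\ge\sqrt x$. Unless $q=2$ or $L_0$ is even, assume also that $z\ge1/Q$. Put
$$\rho=z_0/z,\qquad G(\zeta)=W(\rho\zeta),\qquad\Lambda=\tfrac1t\ln W(z_0)+\kappa(z).$$
For a length $N$ divisible by $t$, write $G(\zeta)^{N/t}=\sum_cG_c\zeta^c$ and set
$$T(s)=\sum_cG_ck_s(c),\qquad T_<(s)=\sum_{c\le\Delta N}G_c|k_s(c)| .$$
For any linear code $C$ of length $h$,
$$\widehat{\mathbf 1_C\,\rho^{\operatorname{wt}}}\ \ge(1-\rho)^h\quad\text{everywhere}.\tag{8}$$
Indeed, each value of the left side is the average of $(1+Q\rho)^{h-\operatorname{wt}(\alpha)}(1-\rho)^{\operatorname{wt}(\alpha)}$ over a coset of $C^\perp$.

**Lemma III.3 (truncation error).** For every $\eta>0$ there is $\eta'>0$ such that, for large $N$,
$$T_<(s)\le\max\{e^{-\eta'N}T(s),\ e^{(\Lambda+\eta)N}\}.$$
This holds for $0\le s\le N$ if $q\ge3$, and for $0\le s\le N/2$ if $q=2$.

*Proof.* Put $\sigma=s/N$, $\sigma_+=\sigma(z)$ and $y=x/z$. Then $y\le z$.

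*Step 1: the full sum.* The number $V_sT(s)$ is the coefficient of $\theta^s$ in $(G(1)G^\perp(\theta))^{N/t}$. By (8), all $t+1$ coefficients of $G^\perp$ are positive. The method of types therefore gives, uniformly in $s$,
$$V_sT(s)\ge N^{-O(1)}\inf_{\theta>0}\,(G(1)G^\perp(\theta))^{N/t}\theta^{-s}.$$
To see this, round the tilted distribution on $\{0,\dots,t\}$ with mean $t\sigma$ to a type with the same mean. Each count changes by $O(1)$. By (3),
$$T(s)\ge N^{-O(1)}G(\zeta_\sigma)^{N/t}e^{ND(\sigma\|\beta(\zeta_\sigma))},\tag{9}$$
where $\zeta_\sigma^*$ is the minimizing $\theta$, with limits taken at $\sigma=0,1$. The point $\zeta_\sigma$ decreases continuously and strictly from $1$ to $-1/Q$. Since $zG'(z)=t\Delta G(z)$, Lemma II.2 gives $\zeta_{\sigma_+}=z$.

*Step 2: a Cauchy estimate.* Let
$$m_\sigma(u)=\max_{|\omega|=u}|1+Q\omega|^{1-\sigma}|1-\omega|^\sigma .$$
For $c\le\Delta N$ and $\zeta\in[z,1]$, take $u=c/(Q(N-c)\zeta)$, so that $u\le y$. Cauchy's inequality gives $|K_c(s)|\le m_\sigma(u)^Nu^{-c}$. Moreover, $V_c(\zeta u)^c$ is the largest term in the expansion of $(1+Q\zeta u)^N$. Hence
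$$|k_s(c)|\le(N+1)\,\zeta^c\Bigl(\frac{m_\sigma(u)}{1+Q\zeta u}\Bigr)^N.\tag{10}$$
On the circle $|\omega|=u$, the quantities $X_1=|1+Q\omega|^2$ and $X_2=Q|1-\omega|^2$ have constant sum. So $X_1^{1-\sigma}X_2^\sigma$ is a unimodal function of $X_2/X_1$, with its peak at $\sigma/(1-\sigma)$.

*Step 3: the range $\sigma\le\sigma_+$.* Here $\sigma/(1-\sigma)\le Qz^*y^*\le Q(u^*)^2$. The last number is the least value of $X_2/X_1$ on the circle, so the maximum defining $m_\sigma(u)$ occurs at $\omega=u$. The weighted AM–GM inequality, applied to (2), now gives
$$m_\sigma(u)\le(1+Q\zeta u)\,e^{D(\sigma\|\beta(\zeta))}.\tag{11}$$
Take $\zeta=z$ in (10) and (11). By continuity, there is $\eta_1>0$ such that $T_<(s)\le e^{(\Lambda+\eta)N}$ for $\sigma_+-\eta_1\le\sigma\le\sigma_+$.

For smaller $\sigma$, take $\zeta=\zeta_\sigma$ and use (9):
$$\frac{T_<(s)}{T(s)}\le N^{O(1)}\sum_{c\le\Delta N}\frac{G_c\zeta^c}{G(\zeta)^{N/t}} .$$
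The sum is the probability that a sum of $N/t$ independent bounded variables, with total mean $N\lambda(\rho\zeta)$, is at most $\Delta N$. Since $\zeta\ge\zeta_{\sigma_+-\eta_1}>z$, Hoeffding's inequality makes it exponentially small, uniformly in $s$.

*Step 4: the range $\sigma\ge\sigma_+$.* On any interval of values of $\sigma$, the function $m_\sigma(u)$ is largest at an endpoint. Take $\zeta=z$ in (10). We get $T_<(s)\le(N+1)e^{\Lambda N}$ throughout $[\sigma_+,\sigma_-]$ for any $\sigma_-$ such that
$$m_{\sigma_-}(u)\le(1+Qzu)e^{\kappa(z)}\qquad(0\le u\le y).\tag{12}$$
If $q=2$, then $\sigma_-=1-\sigma_+\geq 1/2$ works, by the symmetry $\omega\mapsto-\omega$. If $z\ge1/Q$, then $\sigma_-=1$ works, since $m_1(u)=1+u$ and $\kappa\ge0$. These two cases are complete.

In the remaining case $G$ is an even polynomial and $y\le z<1/Q$. Put $\sigma_-=\sigma(-z)$, so that $\zeta_{\sigma_-}=-z$. For $\sigma\ge\sigma_-$ we have
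$$\frac\sigma{1-\sigma}\ge Q(-z)^*(-y)^*\ge Q\bigl((-u)^*\bigr)^2,$$
so the maximum on the circle occurs at $\omega=-u$. Thus (11) holds for $\zeta\in[z,1/Q]$ with $\beta(-\zeta)$ in place of $\beta(\zeta)$.

Suppose that $\kappa(-z)\le\kappa(z)$. Then (12) holds. The argument of Step 3 also covers $\sigma\ge\sigma_-$: take $\zeta=z$ near $\sigma_-$ and $\zeta=-\zeta_\sigma$ elsewhere, and use $G(-\zeta)=G(\zeta)$.

To prove this last inequality, let $\Gamma(\xi)$ be the odd part of $(1+z\xi)(1+y\xi)\ln(1+y\xi)$. By (4) and (6), which also hold at $-z$,
$$\kappa(z)-\kappa(-z)=\frac{2(1-\Delta)}q\bigl(\Gamma(Q)-Q\Gamma(1)\bigr).$$
The series of $\Gamma$ converges at $Q$. For $j\ge1$, its coefficient of $\xi^{2j+1}$ is
$$\frac{y^{2j}}{2j}\Bigl(\frac z{2j-1}-\frac y{2j+1}\Bigr)\ge0 .$$
Hence $\Gamma(Q)\ge Q\Gamma(1)$. ∎

**Theorem III.4 (lower bound).** Let $L_0$ be any local code and let $0<\Delta<Q/q$. Put
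$$z_1=\begin{cases}\max\{z_0,\sqrt x\}&\text{if $q=2$ or $L_0$ is even},\\ \max\{z_0,\sqrt x,1/Q\}&\text{otherwise}.\end{cases}$$
If $k=o(n)$, then
$$\liminf_{n\to\infty}\frac1n\ln U_k(n,\lceil\Delta n\rceil)\ge R_{\rm GV}+J(z_1)>R_{\rm GV}.$$
The same bound holds for $E^-(\Delta)$.

*Proof.* Take $z\in(z_1,1)$ and $\eta>0$. We first treat $d=\lceil\Delta'n\rceil$ with $0<\Delta'<\Delta$. Let $\pi(u)=1+(-1)^{\operatorname{wt}(u)}$ if $q=2$, and let $\pi=1$ otherwise. Put
$$f_1=\mathbf 1_{L_n}\,(1+\rho^{\operatorname{wt}-d})\,\pi,\qquad\varepsilon=\rho^de^{-(\Lambda+2\eta)n},\qquad f=\mathbf 1_{\{0\}}+\varepsilon f_1\mathbf 1_{\{\operatorname{wt}\ge d\}} .$$
Only (7) needs to be checked.

Each constraint for a set $I$ is a sum of constraints for any larger set. We may therefore assume that $I$ is a union of blocks of $L_n$, that it contains the last block with its repeated coordinates, and that $|I|=o(n)$. Then $N=n-|I|$ is divisible by $t$, and $d\le\Delta N$ for large $n$. If $q=2$, then $\hat f$ is invariant under adding the all-ones word, so we may assume $s\le N/2$.

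Expand the product defining $f_1$. Every term has nonnegative transform, and we keep only $\rho^{-d}\mathbf 1_{L_n}\rho^{\operatorname{wt}}$. On a word of weight below $d$ that has weight $c$ outside $I$, we have $f_1\le4\rho^{c-d}$. Applying (8) on $I$, we find that the left side of (7), divided by $\binom NsQ^s$, is at least
$$1+\varepsilon\rho^{-d}\Bigl((1-\rho)^{|I|}T(s)-4q^{|I|}T_<(s)\Bigr).$$
If the first bound of Lemma III.3 applies, the bracket is nonnegative for large $n$. If the second applies, the negative contribution is $o(1)$. So $f$ is feasible.

An exponentially small fraction of $L_n$ has weight below $d$, and $\pi\ge1$ on at least half of $L_n$. Hence $\sum f\ge\varepsilon|L_n|/4$. By Lemma II.3, the exponent of this quantity is at least
$$\tfrac1t\ln W(1)+\Delta\ln\rho-\Lambda-2\eta=R_{\rm GV}+J(z)-2\eta .$$
Let $\eta\to0$ and $z\downarrow z_1$. The resulting bound is continuous in $\Delta$, so letting $\Delta\downarrow\Delta'$ proves the assertion at the arbitrary distance $\Delta'$.

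Finally, $J(z_1)>0$ because $\sqrt x\le z_1<1$. Proposition III.2 gives the bound on $E^-$. ∎

## IV. Spectral growth and the matching upper bound

In this section $L_0$ is MDS. We bound an arbitrary feasible point of the three-block LP, which may mix several view lengths.

### A. Growth of the global spectrum

The first lemma uses interpolation at consecutive integers, a device familiar from energy bounds for codes [13]. Here one coordinate is distinguished from the others.

**Lemma IV.1 (pointed extremality).** Let $\delta\le t'\le t$. Let $\nu\ge0$ be a function on $\mathbb F_q^{t'}$ whose transform vanishes at weights $1,\dots,\delta-1$. For every coordinate $i$ and every $0<\theta\le1$,
$$\sum_\alpha\nu(\alpha)\theta^{\operatorname{wt}(\alpha)}\bigl(\mathbf 1_{\{\alpha_i\ne0\}}-\mu(\theta)\bigr)\ge0 .$$

*Proof.* We may assume that $\nu$ is a probability distribution. After appending independent uniform coordinates, we may also assume that $t'=t$. Any $\delta-1$ coordinates are jointly uniform.

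Let $Z$ count the zeros of $\alpha$ outside $i$. Conditioned on $\alpha_i=0$ or on $\alpha_i\ne0$, the moments of $Z$ up to order $\delta-2$ do not depend on $\nu$. All derivatives of $Z\mapsto\theta^{-Z}$ are nonnegative. By the interpolation error formula, the following hold on $\{0,\dots,t-1\}$.

- The interpolant of $\theta^{-Z}$ at $\{0,\dots,\delta-2\}$ is a minorant.
- Its interpolant at $\{0,\dots,\delta-3\}\cup\{t-1\}$ is a majorant.

Both have degree at most $\delta-2$. They give a lower bound on $\mathbb E[\theta^{-Z}\mid\alpha_i\ne0]$ and an upper bound on $\mathbb E[\theta^{-Z}\mid\alpha_i=0]$, neither depending on $\nu$.

A nonzero word of $L_0^\perp$ has at most $\delta-2$ zeros, so the uniform distribution on $L_0^\perp$ attains both bounds. It therefore minimizes the probability of $\alpha_i\ne0$ after tilting by $\theta^{\operatorname{wt}}$. The minimum does not depend on $i$, so it equals the average $\mu(\theta)$ over the coordinates. ∎

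**Proposition IV.2 (spectral growth).** Put $b_w=B_we^{-n\varphi(w/n)}$ and fix $\sigma_1<Q/q$. Uniformly over feasible points and integers $0\le w\le S\le\sigma_1n$,
$$b_w\le e^{o(n)}\max_{S<u\le S+t}b_u .$$

*Proof.* Fix $t'$ and $s$. Spread the mass $F_{t',p,s,e}$ evenly over the words of $\mathbb F_q^{t'}$ with helper weight $p$ and central weight $e$. The resulting function $\nu\ge0$ is the transform of the function that spreads $\sum_cY_{t',a,c,b}K_s(c;n-t')$ evenly over the words of type $(a,b)$. By the local zeros and Fourier inversion, Lemma IV.1 applies:
$$\sum_{p,e}F_{t',p,s,e}\,\theta^{p+e}(e-\mu(\theta))\ge0 .\tag{13}$$

Fix a small $\eta>0$. Put $g(w)=e^{-n\varphi(w/n+\eta)}$, and define $\theta_s$ by $\mu(\theta_s)=s/n+\eta$. For $w=p+s+e$ we have $g(s)\theta_s^{p+e}=g(w)(1+O_\eta(1/n))$. So, for large $n$,
$$g(s)\theta_s^{p+e}\bigl(e-\mu(\theta_s)\bigr)\le g(w)\bigl(e-w/n-\eta/2\bigr).$$
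Multiply (13) at $\theta=\theta_s$ by $g(s)$, and sum over $t'$ and $s\le S$. For $w\le S$, all terms of (1) are present. For $S<w\le S+t$, the terms present contribute at most $g(w)B_w$. Therefore
$$\frac\eta2\sum_{w\le S}g(w)B_w\le\sum_{S<u\le S+t}g(u)B_u .$$
The claim follows because $\varphi$ is uniformly continuous and $\eta$ is arbitrary. ∎

### B. A bound on cancellation

The sum defining $B_w$ has terms of both signs. We bound the corresponding absolute sum using only $B_0,\dots,B_w$.

**Lemma IV.3 (Krawtchouk majorant).** There is $C=C(q)$ such that the following holds for $n\ge4$ and $1\le w<Qn/q$. For any numbers $A_\ell\ge0$, with $B_s=\sum_\ell A_\ell K_s(\ell)$,
$$\sum_\ell A_\ell|K_w(\ell)|\le n^C\max_{s\le w}|B_s|\sqrt{V_w/V_s}.$$

*Proof.* The $K_s$ are orthogonal for the weights $V_\ell/q^n$, and $\|K_s\|^2=V_s$. It suffices to find a polynomial $R$ of degree at most $w$ with
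$$R\ge|K_w|\ \text{ on }\{0,\dots,n\},\qquad\|R\|\le n^{O(1)}\|K_w\| .$$
Indeed, we then have $R=\sum_{s\le w}R_sK_s$ with $|R_s|\le\|R\|/\sqrt{V_s}$, and $\sum_\ell A_\ell R(\ell)=\sum_sR_sB_s$.

*The zeros.* The zeros $x_1<\dots<x_w$ of $K_w$ lie in $(0,n)$. For every $s\le w$ we have $k_s(1)=1-qs/(Qn)>0$, so interlacing gives $x_1>1$.

We also need the classical fact that consecutive zeros differ by more than $1$. The generating function gives
$$K_w(X;n)=K_w(X;n-1)+QK_{w-1}(X;n-1),$$
$$K_w(X+1;n)=K_w(X;n-1)-K_{w-1}(X;n-1).$$
By interlacing, $K_w(X;n-1)/K_{w-1}(X;n-1)$ decreases from $+\infty$ to $-\infty$ on each of its $w$ branches. On the $j$th branch it equals $1$ at $x_j-1$ and $-Q$ at $x_j$. Hence $x_j<x_{j+1}-1$.

*The construction.* Call an integer *close* if it lies within $1/n$ of a zero, which is then unique. Partition $\{0,\dots,n\}$ into pairs $\{a,a+1\}$ and possibly the singleton $\{0\}$. Call a pair *full* if both members are close. Write $K_w=c_0P_1P_2$ with $P_1,P_2$ monic, where $P_1$ has exactly the zeros attached to full pairs.

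For each full pair, with attached zeros $\xi,\xi'$, move these zeros to $a+|\xi-a|$ and $a+1-|\xi'-a-1|$. Both new zeros lie in $[a,a+1]$, so the resulting monic polynomial $\widetilde P_1$ is nonnegative at all integers. At an integer, each linear factor changes in modulus by a factor $1+O(1/n)$. Thus $\widetilde P_1$ and $|P_1|$ agree at integers up to a constant factor.

Let $\xi_1<\xi_2<\cdots$ be the zeros of $P_2$, and put
$$\widetilde P_2(X)=\prod_{j\text{ even}}\bigl((X-\xi_j)^2+1\bigr).$$
For $0\le\ell\le n$, the numbers $\ln|\ell+\mathrm i-\xi_j|$ lie in $[0,\ln(n+1)]$. As $j$ grows they first decrease and then increase, so their alternating sum is $O(\ln n)$. Thus $\widetilde P_2(\ell)$ and $|P_2(\ell+\mathrm i)|$ agree up to a factor $n^{O(1)}$.

A suitable multiple $R$ of $\widetilde P_1\widetilde P_2$ therefore has degree at most $w$ and satisfies, on $\{0,\dots,n\}$,
$$|K_w(\ell)|\le R(\ell)\le n^{O(1)}|c_0P_1(\ell)P_2(\ell+\mathrm i)| .$$

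*The norm.* If $\ell$ belongs to a full pair, put $\ell'=\ell$. Otherwise let $\ell'$ be a member of its part that is not close. Such a member exists because $0$ is not close. In both cases
$$|c_0P_1(\ell)P_2(\ell+\mathrm i)|\le|K_w(\ell')|\prod_{j:\ |\ell'-x_j|>1/n}\Bigl(1+\frac2{|\ell'-x_j|}\Bigr).$$
By the spacing of the zeros, the product is at most $(1+2n)^2\prod_{j=1}^n(1+2/j)^2=n^{O(1)}$. Since $V_\ell\le qnV_{\ell'}$ and each $\ell'$ is used at most twice, the norm bound follows. ∎

The factor $\sqrt{V_w/V_s}$ is the source of condition (A). Put $\psi=\varphi-v/2$.

**Lemma IV.4 (the range of condition (A)).** If (A) holds, then $z_0\ge\sqrt x$, and $\psi(\sigma)=\max_{[0,\sigma]}\psi$ for every $\sigma\in[\sigma_0,Q/q]$. If $r=1$, then (A) holds for all $\Delta$. If $2\le r\le\delta-2$, it holds exactly on an interval $(0,\Delta_c]$ with $\Delta_c>0$.

*Proof.* Let $0<z<1$ and $y=\lambda(z)/(Q(1-\lambda(z))z)$. A set of $j$ coordinates supports $q^{\max(j-\delta+1,0)}$ words of $L_0$. Fix a coordinate $i$, and include each other coordinate in a random set independently with probability $z$. With $j$ denoting the size of this set,
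$$\sum_{u\in L_0,\,u_i=0}z^{\operatorname{wt}(u)}=\mathbb E\,q^{\max(j-\delta+1,0)},\qquad\sum_{u\in L_0,\,u_i\ne0}z^{\operatorname{wt}(u)}=Qz\,\mathbb E\bigl[q^{j-\delta+1}\mathbf 1_{\{j\ge\delta-1\}}\bigr].$$
These sums do not depend on $i$, so the second divided by the first is $\lambda(z)/(1-\lambda(z))$. With $\omega=z/(1-z)$, it follows that
$$\frac y{1-y}=\frac{\sum_{j\ge\delta-1}\binom{t-1}jq^{j-\delta+1}\omega^j}{\sum_{j\le\delta-2}\binom{t-1}j\omega^j}.\tag{14}$$
The right side divided by $\omega$ is nondecreasing in $\omega$. Hence the set of $z$ with $y\le z$ is an initial interval of $(0,1)$, possibly empty.

At $\sigma=\mu(z^*)$, Lemma II.2 gives
$$\varphi'(\sigma)=-\ln z^*,\qquad v'(\sigma)=-\ln(z^*y^*),\qquad\psi'(\sigma)=\tfrac12\ln(y^*/z^*).\tag{15}$$
As $\sigma$ increases, $z$ decreases. Thus $\psi'$ is first negative and then nonnegative, where either range may be empty. Since $\psi(0)=0$, condition (A) forces $\psi'(\sigma_0)\ge0$, that is, $x/z_0\le z_0$. It also gives the assertion about the maximum.

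If $r=1$, then $y=z^{\delta-1}\le z$, so $\psi\ge0$ everywhere. If $r\ge2$, then (14) gives $y>z$ near $z=1$, so $\psi<0$ just to the right of $0$. Finally, $\psi(Q/q)=(\frac12-\frac rt)\ln q$, which is positive when $r\le\delta-2$. The last assertion follows because $\sigma_0$ decreases continuously from $Q/q$ to $0$ as $\Delta$ increases. ∎

### C. Use of the minimum distance

**Theorem IV.5 (upper bound).** If $L_0$ is MDS and (A) holds, then $E^+(\Delta)\le v(\sigma_0)-\varphi(\sigma_0)$.

*Proof.* Take a feasible point for each $n$. Fix $z\in(0,z_0)$, and put
$$\lambda=\lambda(z)<\Delta,\qquad\sigma=\mu(z^*)>\sigma_0,\qquad y=\frac{\lambda}{Q(1-\lambda)z}.$$
The proof of Lemma IV.4 shows that $y\le z$. Write
$$\Phi_s=B_s/V_s=b_se^{n(\varphi-v)(s/n)+o(n)} .$$
We shall show that $\Phi_w\le e^{o(n)}$ for some $w=\sigma n+O(1)$.

Put $S=\lfloor\sigma n\rfloor$, and choose $w\in(S,S+t]$ with $b_w$ largest. Proposition IV.2 gives $b_s\le e^{o(n)}b_w$ for all $s\le w$. Since $B_s/\sqrt{V_s}=b_se^{n\psi(s/n)+o(n)}$, Lemmas IV.3 and IV.4 give
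$$\sum_\ell A_\ell|k_w(\ell)|\le e^{o(n)}\Phi_w .$$
Fix a small $\tau>0$, and put
$$j=\lfloor\tau n\rfloor,\qquad\Xi=\sum_\ell A_\ell k_w(\ell)(1-\ell/n)^j .$$
The distance constraints imply
$$\Xi\le1+(1-\Delta)^je^{o(n)}\Phi_w.\tag{16}$$

For a lower bound, write the three-term recurrence as
$$\Bigl(1-\frac\ell n\Bigr)k_s(\ell)=\frac{Q(n-s)}{qn}k_{s+1}(\ell)+\frac{n+(q-2)s}{qn}k_s(\ell)+\frac s{qn}k_{s-1}(\ell).$$
Its coefficients form a stochastic matrix $\Pi$. Hence $\Xi=\sum_u\Pi^j(w,u)\Phi_u$, and every term is nonnegative.

Let $p_1,p_0,p_{-1}$ be the three coefficients at $s/n=\sigma$, and put $\pi_i=p_i(y^*)^i/(1-\lambda)$. By (4),
$$\pi_1=\frac{Q(1+Qz)(1-y)}{q^2},\qquad\pi_{-1}=\frac{Q(1-z)(1+Qy)}{q^2},$$
$$\pi_0=\frac{1+Qzy}q+\frac{(q-2)Q(1-z)(1-y)}{q^2}.$$
These are positive and sum to $1$. Moreover, $h:=\pi_1-\pi_{-1}=Q(z-y)/q\ge0$.

Since $h\ge0$, Proposition IV.2 supplies $u=w+hj+O(1)$ with $b_u\ge e^{-o(n)}b_w$. By (15), $(\varphi-v)'(\sigma)=\ln y^*$. So
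$$\Phi_u\ge\Phi_w\,(y^*)^{hj}e^{-O(\tau^2n)-o(n)} .$$
Consider the paths from $w$ to $u$ with $\pi_ij+O(1)$ steps of size $i$, for $i=-1,0,1$. Each such step has probability at least $p_i(1-O(\tau))$. Counting the paths gives
$$\Pi^j(w,u)\ge\exp\Bigl(j\sum_i\pi_i\ln\frac{p_i}{\pi_i}-O(\tau^2n)-o(n)\Bigr)=(1-\lambda)^j(y^*)^{-hj}e^{-O(\tau^2n)-o(n)} .$$
Therefore
$$\Xi\ge(1-\lambda)^je^{-O(\tau^2n)-o(n)}\Phi_w,\tag{17}$$
with an implied constant independent of $\tau$.

Because $\lambda<\Delta$, for small $\tau$ the right side of (17) is exponentially larger than the second term of (16). Hence $\Phi_w\le e^{O(\tau n)}$. As $w$ does not depend on $\tau$, we obtain $\Phi_w\le e^{o(n)}$. Finally,
$$M=b_0\le e^{o(n)}b_w\le e^{n(v(\sigma)-\varphi(\sigma))+o(n)} .$$
Let $z\uparrow z_0$. ∎

## V. Exact exponents and exponential gaps

**Theorem V.1 (exact exponent).** Let $L_0$ be a linear $[r+\delta-1,r,\delta]$ code over $\mathbb F_q$, and let $0<\Delta<1-1/q$ satisfy (A) and (B). Then
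$$\lim_{n\to\infty}\frac1n\ln U_{\rm 3blk}(q,n,\lceil\Delta n\rceil,r,\delta)=E(\Delta),$$
where
$$E(\Delta)=\frac1t\ln\frac{q^r}{W(z_0)}-D\bigl(\sigma_0\,\|\,\beta(z_0)\bigr)=R_{\rm GV}+J(z_0).$$
For $t\le k=o(n)$, the $k$-coordinate LP has the same exponent.

*Proof.* Lemma IV.4 and (B) give $z_1=z_0$. Combine Proposition III.2, Theorems III.4 and IV.5, and (5). ∎

Let $R_{\max}(\Delta)$ be the upper limit of $\frac1n\ln|\mathcal C|$ for the largest codes $\mathcal C$ with all-symbol $(r,\delta)$-locality and distance at least $\Delta n$. These codes may be nonlinear, and their views may overlap. Put
$$\gamma=\frac1q\Bigl(\sqrt{Q(1-\Delta)}-\sqrt\Delta\Bigr)^2,$$
so that $v(\gamma)$ is the $q$-ary first MRRW bound.

**Corollary V.2 (locality $r=1$).** Let $r=1$ and $0<\Delta<1-1/q$. Suppose that $q=2$, or $\delta$ is even, or $\Delta\ge1/(1+Q^{\delta-1})$. Then
$$E(\Delta)=\frac{\ln q-v(\Delta)}\delta+J(x^{1/\delta}).$$
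If $\delta=2$, then $E(\Delta)=\frac12v(\gamma)$. If $\delta\ge3$, then $E(\Delta)>\frac1\delta v(\gamma)\ge R_{\max}(\Delta)$.

*Proof.* Here $W(z)=1+Qz^\delta$ and $z_0=x^{1/\delta}$, and Theorem V.1 gives the formula. For $\delta=2$ we have $W^\perp=W$, $\varphi=v/2$ and $\sigma_0=\gamma$. So $E=v(\gamma)/2$ by (5).

For the strict inequality, it suffices to show that $\delta J(x^{1/\delta})$ increases strictly with $\delta\ge2$. Substitute $\zeta=x^\tau$ and $y=x^{1-\tau}$. Up to a positive factor independent of $\delta$, this quantity is the mean over $0\le\tau\le1/\delta$ of
$$\frac{x-y^2}{1-y^2}\left(\frac{1-y^2}y\ln\frac{1+y}{1-y}+\frac{1-y^2}y\ln\frac{1+Qy}{1+y}\right).$$
The first factor is nonnegative and strictly decreasing for $0<y\le\sqrt x$. The first summand is positive, and its power series shows that it decreases. The second summand is nonnegative and nonincreasing, because its logarithmic factor is concave and vanishes at $0$. Since $y$ increases with $\tau$, the mean increases strictly with $\delta$.

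To bound $R_{\max}$, we add coordinate weights to the spectral proof of the MRRW bound by Navon and Samorodnitsky [14]. Call two coordinates equivalent if they separate the same pairs of codewords. When $r=1$, each view lies in one class, so every class has size $n_j\ge\delta$. Keep one coordinate per class, and pad to length $m=\lfloor n/\delta\rfloor$ with constant coordinates having $n_j=0$. This gives a code $\mathcal C'$ of the same size $M$, with distance at least $d=\lceil\Delta n\rceil$ for the weight $\|u\|=\sum_{u_j\ne0}n_j$.

Define $(\mathcal Ag)(\alpha)=\sum_jn_j\sum_{c\ne0}g(\alpha+ce_j)$ on $\mathbb F_q^m$. This operator multiplies $\hat g(u)$ by $Qn-q\|u\|$. Take $\gamma<\gamma'<\gamma''<Q/q$. Consider the product function whose factors equal $\sqrt{1-\gamma'}$ at $0$ and $\sqrt{\gamma'/Q}$ elsewhere. Its Rayleigh quotient is
$$n\Bigl(2\sqrt{Q\gamma'(1-\gamma')}+(q-2)\gamma'\Bigr),$$
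which exceeds $(Q-q\Delta)n$ by a positive multiple of $n$. All but $o(1)$ of its squared norm lies in the Hamming ball $\mathcal B$ of radius $\gamma''m$. So, for large $n$, Perron–Frobenius gives a unit vector $g\ge0$ supported on $\mathcal B$ with $\mathcal Ag\ge(Qn-qd+1)g$.

Put $\Sigma=\sum_{c,c'\in\mathcal C'}|\hat g(c-c')|^2$. Expanding in the nonnegative kernel $|\sum_c\chi((\alpha-\alpha')\cdot c)|^2$ gives $\Sigma\ge M^2$, and also the first inequality in
$$(Qn-qd+1)\Sigma\le\sum_{c,c'}(Qn-q\|c-c'\|)\,|\hat g(c-c')|^2\le(Qn-qd)\Sigma+qdM|\mathcal B| .$$
The second inequality uses the distance of $\mathcal C'$ and $\hat g(0)^2\le|\mathcal B|$. Thus $M\le qd|\mathcal B|\le qd\,e^{mv(\gamma'')}$. Let $\gamma''\downarrow\gamma$. ∎

**Corollary V.3 (one local erasure).** Let $\delta=2$, let $r$ be arbitrary, and let $L_0$ be the single-parity-check code. If $q=2$ or $\Delta\ge1/q$, then
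$$E^-(\Delta)\ge R_{\rm GV}+\tfrac12\bigl(v(\gamma)-(\ln q-v(\Delta))\bigr).$$

*Proof.* For $\delta=2$, (14) gives $y\ge z$, so $z_0\le\sqrt x$. The hypothesis then gives $z_1=\sqrt x$. Apply Theorem III.4, and read the value of $J(\sqrt x)$ from the case $\delta=2$ of Corollary V.2. ∎

The added term is half the gap between the first MRRW and Gilbert–Varshamov bounds for ordinary codes. So the excess that Samorodnitsky found for the binary Delsarte LP persists at every locality $r$.

For arbitrary $(r,\delta)$, the Singleton-type bound [7, Corollary 3] gives
$$R_{\max}(\Delta)\le\frac rt(1-\Delta)\ln q.\tag{18}$$

**Corollary V.4 (large fields).** Fix $r\ge1$, $\delta\ge2$ and $0<\Delta<1$. As $q\to\infty$,
$$E^\pm(\Delta)=\frac rt(1-\Delta)\ln q+\Bigl(1-\frac1t\Bigr)H(\Delta)+o(1).$$
If $r\le\delta-2$, then Theorem V.1 applies for all sufficiently large $q$.

*Proof.* Take a Reed–Solomon local code. It has $O(q^{w-\delta+1})$ words of weight $w\ge1$, and $(1+o(1))q^r$ words of weight $t$. The analogous counts hold for its dual. So $W(q^{-r/t}u)$ and $W^\perp(q^{r/t-1}u)$ both tend to $1+u^t$ coefficientwise. It follows that $z_0=\Theta(q^{-r/t})$ and
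$$R_{\rm GV}=\frac rt(1-\Delta)\ln q-\frac{H(\Delta)}t+o(1),\qquad\varphi(\sigma)=\sigma\Bigl(1-\frac rt\Bigr)\ln q+\frac{H(\sigma)}t+o(1),$$
locally uniformly in $\sigma\in(0,1)$.

Both $z_1$ and $x/z_1$ are $O(q^{-1/t})$, so $\sigma(z_1)=1-\Delta+O(q^{-1/t})$. Lemma II.3 and (6) give $J(z_1)=H(\Delta)+o(1)$. The lower bound now follows from Theorem III.4.

For the upper bound, put $m=n-d+1$. The identity $\sum_w\binom{n-w}{n-m}K_w(\ell)=q^m\binom{n-\ell}m$ and the distance constraints give
$$\sum_{w\le m}B_w\binom mw\Big/\binom nw=q^m .$$
Hence $B_w\le q^m\binom nw$ for $w\le m$. Proposition IV.2, with $w=0$ and $S=m-t$, yields
$$E^+\le(1-\Delta)\ln q+H(\Delta)-\varphi(1-\Delta),$$
as required.

Finally, $\sigma_0\to1-\Delta$ and $\psi(\sigma_0)=\sigma_0(\frac12-\frac rt)\ln q+O(1)$. This gives (A) for large $q$ when $r\le\delta-2$. Condition (B) holds because $z_0\ge1/Q$ for large $q$. ∎

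The LP falls short of (18) already over $\mathbb F_4$. The $[5,2,4]$ code has $W(z)=1+15z^4$. At $\Delta=1/8$ we get $z_0=1/3$, $\beta(z_0)=1/2$ and $\sigma_0=3/8$. By (5),
$$v(\sigma_0)-\varphi(\sigma_0)=\tfrac15\ln\tfrac{27}2-D(\tfrac38\|\tfrac12)\approx0.489 .$$
This is below $v(3/8)/2\approx0.537$, so (A) holds. The code is even, so Theorem V.1 applies. The right side of (18) is only about $0.485$.

**Table V.1.** Exponents divided by $\ln q$, rounded to three decimals. The bound on $R_{\max}$ comes from Corollary V.2 in the first two rows and from (18) in the third.

| $(q,r,\delta)$ | $\Delta$ | $R_{\rm GV}$ | Upper bound on $R_{\max}$ | Exact LP exponent |
|---|---|---|---|---|
| $(2,1,3)$ | $1/10$ | 0.177 | 0.241 | 0.257 |
| $(2,1,3)$ | $1/4$ | 0.063 | 0.118 | 0.134 |
| $(4,2,4)$ | $1/8$ | 0.276 | 0.350 | 0.353 |

By [3], the outside-distance LP and the convex-hull LP of [5] have optima at least $U_{\rm 3blk}$. All our lower bounds therefore apply to those programs as well.

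## VI. Conclusion

For MDS locality under (A) and (B), the three-block LP has exponent exactly $R_{\rm GV}+J(z_0)$. In that range, prescribing the views and local codes and retaining $o(n)$ views jointly gains at most a factor $e^{o(n)}$. Within the hierarchy of Definition III.1, closing the exponential gaps of Section V requires a linear number of coordinates.

For fixed $q$, we have not determined the exponent when there is no MDS local code or when (A) or (B) fails. This includes $\delta=2$ with $r\ge2$, where we have the lower bounds above and the large-field limit of Corollary V.4. The potential-theoretic methods of [10] may be useful in that range.
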